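\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hu}{\hat{u}}
\newcommand{\hi}{{\hat{\imath}}}
\newcommand{\ssi}{{i^*}}
\newcommand{\shortlist}{\textsc{Shortlist}}
\newcommand{\addpegging}{\textsc{Additive-Pegging}}

\title{Fair Secretaries from a Growing Shortlist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the secretary problem with predictions, every candidate comes with an estimate of their value, and these estimates may be biased. Balkanski, Ma and Maggiori proved that an algorithm can always obtain a value within $4\eps$ of the maximum, where $\eps$ is the unknown prediction error, and still accept the best candidate with probability at least $1/16$. We give a simpler proof. The algorithm applies the classical stopping rule to a shortlist that grows with the observed error, and its fairness follows from one chain of inequalities and one event, without case analysis. Their theorem for multiplicative error then follows by taking logarithms. Their $k$-secretary theorem, whose original proof takes several pages, follows with better fairness bounds from a random partition and a union bound.
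\end{abstract}

\section{Introduction}

Predictions let an online algorithm make decisions that would otherwise be too risky, but they also pass their biases on to those decisions. In hiring, an algorithm that trusts nearly accurate predictions can obtain nearly optimal value while never hiring the strongest applicant. Balkanski, Ma and Maggiori~\cite{BMM} identified this problem and solved it with a technique they call pegging. Their algorithms and proofs branch into a number of cases, especially when several candidates are to be hired. This paper addresses the following question.
\begin{center}
\emph{How little must be added to the classical secretary rule to exploit predictions and remain fair?}
\end{center}

\textbf{The problem.} We see $n$ candidates in random order and may accept one of them, at the moment of their arrival. Predicted values are available from the start, and a true value is revealed when its candidate arrives. The largest difference $\eps$ between a true and a predicted value is unknown. An algorithm is \emph{smooth} if it loses $O(\eps)$ against the best candidate, and \emph{fair} if it accepts that candidate with constant probability whatever the predictions are. The main theorem of~\cite{BMM} achieves both: the loss never exceeds $4\eps$, and the probability is at least $1/16$.

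\textbf{Outline of results.} Section~\ref{sec:single} proves this theorem with the same constants. We shortlist the candidates whose predictions trail the highest prediction by at most twice the largest error seen so far. The list only grows, and everyone on it is good enough for smoothness. We accept a listed candidate who passes the classical test, or who is the last listed candidate to arrive.

The proof in~\cite{BMM} bounds the accepted value in three cases. For fairness it splits the instances into three classes, shows that these are exhaustive, and analyzes a different event for each. Our algorithm puts every acceptance through the same membership test, so smoothness is one computation. For fairness, consider the best candidate and the highest-predicted candidate. If the one with the larger error arrives first, then our algorithm succeeds whenever the classical rule does.

The saving is largest when $k$ candidates may be accepted. The algorithm of~\cite{BMM} for this problem maintains four sets and a map through six cases, and its analysis uses an injection argument and two couplings. Section~\ref{sec:k} instead runs $k$ copies of the single-choice algorithm. This gives the same loss $4k\eps$, and raises the guarantee for the $k$-th best candidate from $3^{-(k+5)}$ to $1/(16k)$.

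All proofs are self-contained. Since the main theorem of~\cite{BMM} is phrased in terms of a particular algorithm, \addpegging, Appendix~\ref{app:pegging} shows that our event also proves it for that algorithm.

\subsection{Related work}

\textbf{The secretary problem.} The rule that waits and then accepts the first candidate who beats all predecessors is classical~\cite{Dynkin}, as is its analysis with uniform arrival times~\cite{Bruss}. Reducing multiple selections to single-choice problems on the parts of a random partition is also a known technique; see Babaioff et al.~\cite{BDGIT}. To make it preserve smoothness, we seed each part with one of the $k$ highest-predicted candidates.

\textbf{Secretaries with predictions.} Fujii and Yoshida~\cite{FY} introduced the model. Their algorithm follows the predictions until it sees an error above a fixed threshold. Their guarantees on expected value were improved by Karisani et al.~\cite{KDBHM} for one selection and by Yuan et al.~\cite{YCGT} for $k$ selections, and extended to further constraints by Beyhaghi, He and Musco~\cite{BHM}. Chen and Tang~\cite{CT} and Balkanski et al.~\cite{BCGY} accept the best candidate with probability about $0.306$ under arbitrary predictions, and with probability one under exact predictions. The latter requirement is weaker than smoothness. Chen and Tang also give smooth variants, whose stated guarantees concern expected value rather than the probability of accepting the best candidate.

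\textbf{Fairness together with smoothness.} The closest work is~\cite{BMM}, and we know of no other proof of its theorems. We take two ideas from it: tracking the largest observed error, and continuing only while an acceptable fallback is still to come. A comparison between the errors of the best and the highest-predicted candidates also appears there, in the proof that the cases are exhaustive. What we add is the single growing list that replaces their separate acceptance tests, the single event that replaces their cases, and the reduction from $k$ selections to one.

\section{Preliminaries}

\textbf{Secretary problem with predictions.} Each candidate $i\in[n]$ has a true value $u_i$ and a prediction $\hu_i$. These may be any real numbers. As in~\cite{BMM}, there are no ties among the true values or among the predictions. Let $\ssi$ maximize $u_i$ and let $\hi$ maximize $\hu_i$. Put $\epsilon_i=|u_i-\hu_i|$ and $\eps=\max_i\epsilon_i$. The algorithm knows all predictions in advance. At each arrival it learns the candidate's identity and true value, and makes a final decision on that candidate.

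We let the arrival times $t_i$ be independent and uniform on $[0,1]$, and ignore the null event that two coincide. An algorithm facing a uniformly random order can simulate these times by sorting $n$ uniform samples and assigning them to the successive arrivals. Candidate $i$ is a \emph{late record} if $t_i>1/2$ and $u_i$ exceeds the value of every earlier candidate. The classical rule with cutoff $1/2$ accepts the first late record.

\textbf{Objectives.} Let $\cA$ be the accepted candidate. Following~\cite{BMM}, we seek constants $C,F>0$ such that, on every instance,
\[
\mathbf{E}[u_\cA]\ge u_\ssi-C\eps\quad\text{(smoothness)},
\qquad
\Pr[\cA=\ssi]\ge F\quad\text{(fairness)}.
\]

\section{Algorithm and Analysis}\label{sec:single}

\textbf{Description of \shortlist.} Let $e(t)=\max\{\epsilon_j:t_j\le t\}$ be the largest error seen by time $t$, with $e(t)=0$ before the first arrival. The \emph{shortlist} at time $t$ is
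\[
L_t=\{j\in[n]:\ \hu_j\ge\hu_\hi-2e(t)\}.
\]
The algorithm can compute $L_t$ at time $t$. The list always contains $\hi$ and never loses a member.

\begin{algorithm}[H]
\caption{\shortlist}
\begin{algorithmic}
\For{each candidate $i$, in order of arrival}
  \If{$i\in L_{t_i}$ \textbf{and} ($i$ is a late record \textbf{or} no member of $L_{t_i}$ is still to come)}
    \State accept $i$ and stop
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Analysis of \shortlist.}

\begin{lemma}\label{lem:smooth}
\shortlist{} always accepts a candidate, and $u_\cA\ge\hu_\hi-3\eps\ge u_\ssi-4\eps$.
\end{lemma}

\begin{proof}
Let $i$ be the last candidate who is on the list upon arrival; one exists because $\hi$ is always listed. As the list only grows, no member of $L_{t_i}$ arrives after $i$. So the algorithm accepts $i$ unless it has already stopped. The accepted candidate is listed, and hence
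\[
u_\cA\ge\hu_\cA-\eps\ge\hu_\hi-3\eps\ge\hu_\ssi-3\eps\ge u_\ssi-4\eps.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:fair}
\shortlist{} accepts $\ssi$ with probability at least $1/16$.
\end{lemma}

\begin{proof}
Write $\{\hi,\ssi\}=\{a,b\}$ with $\epsilon_a\ge\epsilon_b$, allowing $a=b$. Then
\begin{equation}\label{eq:chain}
\hu_\ssi\ \ge\ u_\ssi-\epsilon_a\ \ge\ u_\hi-\epsilon_a\ \ge\ \hu_\hi-2\epsilon_a,
\end{equation}
so $\ssi$ is listed from time $t_a$ onward. Let $E$ be the event that
\begin{enumerate}
\item[(i)] $t_a\le t_b$ and $t_\ssi>1/2$, and
\item[(ii)] the best of the candidates preceding $\ssi$, if there are any, arrives by time $1/2$.
\end{enumerate}
Suppose that $E$ holds. By (ii), no late record precedes $\ssi$. By (i), at each time $t<t_\ssi$ a listed candidate is still to come, namely $\hi$ while $t<t_a$ and $\ssi$ from then on. The algorithm therefore reaches $\ssi$, who is a listed late record and is accepted.

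Condition (i) has probability at least $\Pr[1/2<t_a\le t_b]\ge1/8$. Now condition on $t_\ssi$ and on the set of candidates preceding $\ssi$, which together determine whether (i) holds. If that set is nonempty, its best member arrives uniformly in $[0,t_\ssi]\subseteq[0,1]$. So (ii) has conditional probability at least $1/2$, and $\Pr[E]\ge1/16$.
\end{proof}

The two lemmas give the guarantees of the main theorem of~\cite{BMM} (Theorem~3 there), including the stronger form in which smoothness holds on every run.

\begin{theorem}\label{thm:main}
\shortlist{} is smooth with $C=4$ and fair with $F=1/16$. Moreover, $u_\cA\ge u_\ssi-4\eps$ with probability $1$.
\end{theorem}

\textbf{Multiplicative error.} The guarantees of~\cite[Theorem~4]{BMM} need no separate analysis.

\begin{theorem}\label{thm:mult}
Let all values and predictions be positive, and put $\eta=\max_i|1-\hu_i/u_i|$. When run on $\ln u_i$ and $\ln\hu_i$, \shortlist{} accepts $\ssi$ with probability at least $1/16$, and $u_\cA\ge(1-4\eta)u_\ssi$ with probability $1$.
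\end{theorem}

\begin{proof}
Logarithms do not change the best candidate, so fairness follows from Theorem~\ref{thm:main}. The value bound is trivial for $\eta\ge1$. For $\eta<1$ we have $1-\eta\le\hu_i/u_i\le1+\eta\le1/(1-\eta)$, so the logarithms have additive error at most $-\ln(1-\eta)$. Theorem~\ref{thm:main} gives $u_\cA\ge(1-\eta)^4u_\ssi\ge(1-4\eta)u_\ssi$.
\end{proof}

\section{Extension: $k$-Secretary problem with predictions}\label{sec:k}

Now the algorithm may accept a set $S$ of up to $k\le n$ candidates. Number the candidates so that $\hu_1>\dots>\hu_n$, and let $r_\ell$ be the candidate with the $\ell$-th highest true value. The goals are a total value close to that of $r_1,\dots,r_k$, and a guaranteed acceptance probability for each of them.

\begin{theorem}\label{thm:k}
There is an online algorithm that accepts a set $S$ of $k$ candidates such that
\[
\sum_{i\in S}u_i\ge\sum_{\ell=1}^k u_{r_\ell}-4k\eps\ \text{ with probability $1$},
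\qquad
\Pr[r_\ell\in S]\ge\frac1{16}\Bigl(1-\frac{\ell-1}{k}\Bigr)\ \text{ for all $\ell\in[k]$}.
\]
\end{theorem}

Theorem~5 of~\cite{BMM} has the same loss and the probability bound
$\max\bigl\{3^{-(k+5)},\ \frac1{256}\bigl(1-\frac{\ell+13}{k}\bigr)\bigr\}$.
Our bound clearly exceeds the second term. It exceeds the first because it is at least $1/(16k)$, while $3^{k+5}>243k$.

\textbf{The algorithm.} Before any arrival, form $k$ groups. Put candidate $g$ in group $g$ for $g=1,\dots,k$, and put each remaining candidate in an independent, uniformly random group. Run a separate copy of \shortlist{} on each group, using the original arrival times.

\begin{proof}[Proof of Theorem~\ref{thm:k}]
Given the partition, group $g$ is a single-choice instance with independent uniform arrival times, highest prediction $\hu_g$, and error at most $\eps$. By Lemma~\ref{lem:smooth}, each group contributes one candidate and
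\[
\sum_{i\in S}u_i\ \ge\ \sum_{g=1}^k\hu_g-3k\eps\ \ge\ \sum_{\ell=1}^k\hu_{r_\ell}-3k\eps\ \ge\ \sum_{\ell=1}^k u_{r_\ell}-4k\eps.
\]
Any two candidates share a group with probability at most $1/k$. By a union bound over $r_1,\dots,r_{\ell-1}$, candidate $r_\ell$ is the best in their group with probability at least $1-(\ell-1)/k$. Given any such partition, $r_\ell$ is accepted with probability at least $1/16$ by Lemma~\ref{lem:fair}.
\end{proof}

\section{Limitations and Future Work}

The cutoff $1/2$ keeps the proof short but does not give the best constant. With a cutoff $\theta\in(0,1)$ in its place, Lemma~\ref{lem:smooth} is unchanged, and the conditioning in Lemma~\ref{lem:fair} gives
\[
\Pr[\cA=\ssi]\ \ge\ \int_\theta^1\Pr[t_a\le t_b\mid t_\ssi=t]\,\frac{\theta}{t}\,dt
\ \ge\ \min\Bigl\{\theta(1-\theta),\ \theta\ln\frac1\theta-\theta(1-\theta)\Bigr\},
\]
because on a fixed instance the conditional probability is one of the functions $1$, $t$ and $1-t$. Taking $\theta=1/5$ replaces $1/16$ by $4/25$ in Theorems~\ref{thm:main}--\ref{thm:k}. In the other direction, a smooth algorithm must accept $\ssi$ when $\eps=0$, so the upper bound of about $0.306$ in~\cite{CT} applies to $F$. We do not determine the optimal $F$.

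For $k$ selections, our bound is a constant for $\ell\le k/2$ but is only of order $1/k$ for $\ell=k$. It would be interesting to have an equally short proof of a constant bound for all $\ell\le k$.

\appendix
\section{Additional analysis for single secretary}

The results above do not depend on this appendix, which covers two other formulations from~\cite{BMM}.

\subsection{The same event for \addpegging}\label{app:pegging}

Let $P=\{j: t_j>t_\hi,\ \hu_j>u_\hi-e(t_\hi)\}$. In our notation, \addpegging~\cite[Algorithm~1]{BMM} accepts the first candidate $i$ such that
\begin{enumerate}
\item[(A)] $i$ is a late record, and either $i=\hi$ or $u_i>\hu_\hi-e(t_i)$; or
\item[(B)] $i$ is the last member of $P\cup\{\hi\}$ to arrive.
\end{enumerate}

\begin{theorem}[{\cite[Theorem~3]{BMM}}]
The conclusions of Theorem~\ref{thm:main} also hold for \addpegging.
\end{theorem}

\begin{proof}
The smoothness computation is that of~\cite{BMM}. Rule (B) ensures that someone is accepted. Candidate $\hi$ and anyone satisfying (A) have value at least $\hu_\hi-\eps$, and members of $P$ have value at least $u_\hi-2\eps$. Thus $u_\cA\ge\hu_\hi-3\eps\ge u_\ssi-4\eps$.

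For fairness, take $a$ and $E$ from the proof of Lemma~\ref{lem:fair}, and suppose that $E$ holds. No late record precedes $\ssi$. If $\hi$ precedes $\ssi$, then $a=\hi$ and $\hu_\ssi\ge u_\ssi-\epsilon_a>u_\hi-e(t_\hi)$, so $\ssi\in P$. Hence neither rule applies before $t_\ssi$. Finally, $\ssi$ is a late record, and either $\ssi=\hi$ or $u_\ssi>u_\hi\ge\hu_\hi-\epsilon_a\ge\hu_\hi-e(t_\ssi)$. So $\ssi$ is accepted on $E$, which has probability at least $1/16$.
\end{proof}

\subsection{Other error functions}

Appendix~A.2 of~\cite{BMM} allows any errors $\epsilon_i$, computed from $u_i$ and $\hu_i$, that satisfy either $|u_i-\hu_i|\le\epsilon_i$ for all $i$, or $(1-\epsilon_i)u_i\le\hu_i\le(1+\epsilon_i)u_i$ for all $i$ with positive values and predictions. Define $\eps$ and $e(t)$ from these errors. In the first setting, Lemmas~\ref{lem:smooth} and~\ref{lem:fair} hold as written. In the second, use the list
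\[
L_t=\{j:\ (1+e(t))\,\hu_j\ge(1-e(t))\,\hu_\hi\},
\]
which again contains $\hi$ and only grows. For $\epsilon_a<1$, replace \eqref{eq:chain} by
\[
(1+\epsilon_a)\hu_\ssi\ge(1-\epsilon_a^2)u_\ssi\ge(1-\epsilon_a^2)u_\hi\ge(1-\epsilon_a)\hu_\hi.
\]
For $\epsilon_a\ge1$ the inequality between the outer terms is trivial. So $\ssi$ is listed from time $t_a$ onward, and the proof of Lemma~\ref{lem:fair} gives $F=1/16$. For $\eps<1$, the chain in Lemma~\ref{lem:smooth} becomes
\[
(1+\eps)^2u_\cA\ge(1+\eps)\hu_\cA\ge(1-\eps)\hu_\hi\ge(1-\eps)^2u_\ssi,
\]
which gives the ratio $(1-\eps)^2/(1+\eps)^2$ obtained there.

\end{document}
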